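\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand\seq[1]{\tilde{#1}}
\newcommand\PAR{\mathbin{|}}
\newcommand\zero{\mathbf{0}}
\newcommand\Dat{\mathbb{D}}
\newcommand\ch{\mathbf{ch}}
\newcommand\unit{\mathbf{unit}}
\newcommand\skp{(\,)}
\newcommand\tick{\mathbf{tick}}
\newcommand\nil{\mathit{nil}}
\newcommand\ifte[3]{\mathbf{if}\ #1\ \mathbf{then}\ #2\ \mathbf{else}\ #3}
\newcommand\letnd[1]{\mathbf{let}\ #1=\star\ \mathbf{in}\ }
\newcommand\sred{\rightsquigarrow}
\newcommand\rcv{\mathsf{rcv}}
\newcommand\snd{\mathsf{snd}}
\newcommand\Tree{\mathcal{T}}
\newcommand\sem[1]{\llbracket #1\rrbracket}
\newcommand\code[1]{\ulcorner #1\urcorner}
\newcommand\past{\mathit{past}}
\newcommand\msg{\mathit{msg}}
\newcommand\rec{\mathit{rec}}
\newcommand\ans{\mathit{ans}}
\newcommand\act{\mathit{act}}
\newcommand\rt{\mathit{root}}
\newcommand\tg{\mathit{tg}}

\begin{document}
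\title{Termination of the Simply Typed $\pi$-Calculus under Replay: An Exact Reduction to Sequential Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Termination of the Simply Typed $\pi$-Calculus under Replay}
\institute{}
\maketitle

\begin{abstract}
We translate the simply typed $\pi$-calculus, without name matching, to a pure sequential higher-order language, and prove the translation exact for \emph{termination under replay}. Under replay, messages, inputs and choices are never used up, and termination means that no thread has an infinite line of descendants. This property implies ordinary termination, and it holds whenever the basic or refined translation of Shoshi et al.\ yields a terminating program. Our translation represents a channel by a procedure that searches for the uses of that channel. It adds no data, so termination under replay is decidable for all simply typed processes with finite data.

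We also obtain a decidable class for the ordinary semantics. Termination is decidable for simply typed finite-data processes without internal choice in which each channel, over its lifetime, is either used once or served by a single replicated input. Such processes need not be depth-bounded or deadlock-free. The problem is non-elementary, and it becomes undecidable if a channel with one message may have two receivers.
\end{abstract}

\section{Introduction}\label{sec:intro}

We present an exact reduction from a termination property of simply typed $\pi$-calculus processes to the termination of sequential programs, and derive decidability results from it. The starting point is the reduction of Shoshi et al.~\cite{Shoshi}, which turns replicated inputs into first-order functions, outputs into calls, and parallel composition into choice. It is sound, but it loses information in several ways. Channels that might be aliases share one function, a nested replicated input forgets its environment, and a value received by a non-replicated input is known only through its refinement type. How much of this loss is unavoidable?

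Here are two terminating processes on which that reduction fails~\cite{Shoshi}:
\begin{align*}
P_{\mathrm{alias}} ={}& {*c}?(n).\ifte{n<0}{\zero}{c!(n-1)}\\
 &\PAR {*d}?(n).\ifte{n>0}{\zero}{d!(n+1)} \PAR e!(c)\PAR e!(d)\PAR c!(0)\\
P_{\mathrm{use}} ={}& a!()\PAR b!()\PAR {*a}?().b?().a!()
\end{align*}
The first fails because $c$ and $d$ are merged. The second terminates only because the message on $b$ is consumed. We show that consumption is the only thing that has to be given up. Suppose that each message may be received by every input on its channel, each input may receive every message, and each choice may be resolved in every way. We call this \emph{replay}. A process is \emph{replay-terminating} if even then no thread has an infinite line of descendants. The process $P_{\mathrm{alias}}$ is replay-terminating and $P_{\mathrm{use}}$ is not. We translate every simply typed process to a pure higher-order program that captures replay termination exactly.

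The obvious higher-order translation represents a channel by the function that serves it. This does not work for the $\pi$-calculus, because the receivers of a channel are not known when the channel is created. Consider:
\begin{align*}
P_{\mathrm{mob}} &= (\nu e)(\nu c)\bigl(e!(c)\PAR e?(z).{*z}?(n).Q_{\mathrm{down}}\PAR c!(5)\bigr)\\
Q_{\mathrm{down}} &= \ifte{n<0}{\zero}{z!(n-1)}
\end{align*}
The server for $c$ is installed by a process that receives $c$ in a message. A direct simulation would keep a table from channels to their receivers and messages. That needs name equality or a store, and adding either to a higher-order language makes reachability undecidable even for Boolean data~\cite{Kobayashi25}.

Our program keeps no table. To execute $c!(5)$, it goes back to the binder $(\nu c)$ and searches its scope for an input on $c$. It finds that $c$ is sent on $e$, so it starts a second search from $(\nu e)$, which finds $e?(z)$. The first search then resumes in the body of that input, now following the variable $z$, and finds the server. Every copy of a channel descends from its binder along a unique route, so the search reaches every use of the channel exactly once without comparing names. A channel can therefore be \emph{represented by its search procedure}, and this procedure has a simple type.

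Our contributions are listed below. Throughout, processes are simply typed: there are no recursive types, and there is no name matching.
\begin{itemize}
\item A translation to sequential programs that is exact for replay termination (Theorem~\ref{thm:exact}, Corollary~\ref{cor:fuel}). Replay termination implies termination, and covers strictly more processes than the basic and refined translations of~\cite{Shoshi} (Theorems~\ref{thm:ordinary} and~\ref{thm:subsume}).
\item Decidability of replay termination for all processes with finite data (Theorem~\ref{thm:dec}).
\item Decidability of \emph{ordinary} termination for finite-data processes that are \emph{conflict-free}, and of conflict-freedom itself (Theorem~\ref{thm:dec}). The class contains every process without internal choice whose channels are each used once or served by one replicated input. It allows arbitrary name passing and cyclic dependencies, but excludes channels reused as locks or mutable cells.
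\item Limits of this result: the problem is non-elementary, and is undecidable if two inputs are allowed on a channel with one message (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:lang} fixes the languages, and Section~\ref{sec:replay} defines replay termination. Section~\ref{sec:trans} gives the translation and Section~\ref{sec:dec} the decidability results. Section~\ref{sec:related} covers related work and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Source and Target Languages}\label{sec:lang}

Both languages use a data domain $\Dat$ with $0,1\in\Dat$. It is either $\mathbb{Z}$ with the usual total operations, or a finite set with operations given by tables; in the latter case we speak of \emph{finite data}. Simple expressions are $v ::= y\mid d\mid \mathit{op}(\seq v)$, where $d\in\Dat$. They have type $\iota$, and we identify a closed simple expression with its value.

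\subsection{$\pi$-Calculus}

We use the polyadic $\pi$-calculus~\cite{MilnerPoly} in the form of~\cite{Shoshi}, without regions:
\begin{align*}
P ::={}& \zero\mid u!(\seq v;\seq w).P\mid u?(\seq y;\seq z).P\mid {*u}?(\seq y;\seq z).P\mid (P_1\PAR P_2)\mid(\nu u{:}\kappa)P\\
 &\mid \ifte{v}{P_1}{P_2}\mid \letnd{y}P\\
\kappa ::={}& \ch(\iota^m;\kappa_1,\dots,\kappa_n)
\end{align*}
A channel of type $\ch(\iota^m;\kappa_1,\dots,\kappa_n)$ carries $m$ data values and $n$ channels of types $\kappa_1,\dots,\kappa_n$. A process is \emph{simply typed} if every input and output agrees with the type of its \emph{subject} $u$. We omit empty sequences, trailing $\zero$'s, type annotations and outermost restrictions in examples.

Reduction is closed under parallel composition, restriction and the usual structural congruence $\equiv$. Communication is
\[ u?(\seq y;\seq z).P_1\PAR u!(\seq d;\seq w).P_2\to[\seq d/\seq y,\seq w/\seq z]P_1\PAR P_2, \]
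and a replicated input ${*u}?$ communicates in the same way but stays in place. A conditional takes its first branch if $v\neq0$ and its second otherwise. The \emph{internal choice} $\letnd{y}P$ reduces to $[d/y]P$ for any $d\in\Dat$. A process is \emph{terminating} if all its reduction sequences are finite.

From now on, $P$ is a closed simply typed process whose bound variables are pairwise distinct. The letter $Q$ ranges over \emph{occurrences} of subprocesses of $P$. We write $\Gamma_Q$ for the list of variables bound above $Q$, outermost first.

\subsection{Sequential Language}

The target is a simply typed call-by-name language with non-determinism:
\begin{align*}
\tau\ \text{(types)} ::={}& \unit\mid\iota\to\tau\mid\tau_1\to\tau_2\\
M\ \text{(terms)} ::={}& x\mid f\mid M_1\,M_2\mid M\,v\\
E\ \text{(expressions)} ::={}& \skp\mid M\mid E_1\oplus E_2\mid\ifte{v}{E_1}{E_2}\\
&\mid\letnd{y}E\mid\tick_\ell;E
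\end{align*}
Expressions have type $\unit$. A \emph{program} consists of a closed main expression and one definition $f\,\seq x=E$ for each of finitely many function symbols. We write $\lambda\seq x.E$, where $\seq x$ may be empty, for the term $f\,\seq y$. Here $\seq y$ lists the other free variables of $E$, and $f\,\seq y\,\seq x=E$ is a new definition. At any type, $\nil$ stands for $\lambda\seq x.\skp$.

Reduction $\sred$ acts at the top of an expression. A call is replaced by the instantiated body of the function. The choice $E_1\oplus E_2$ reduces to $E_1$ or $E_2$, conditionals and $\mathbf{let}$ behave as for processes, and $\tick_\ell;E$ reduces to $E$. A reduction sequence records the side or value chosen at each step. A program is \emph{terminating} if its main expression has no infinite reduction sequence.

Ticks only mark points of interest. The \emph{tick tree} of a program has as nodes the finite reduction sequences from the main expression to an expression $\tick_\ell;E$. Such a node is labelled $\ell$, and nodes are ordered by the prefix relation.

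\section{Termination under Replay}\label{sec:replay}

\subsection{Threads}

We name each running subprocess by a term that records how it arose. Such a term is a \emph{thread}. A thread $t$ has a \emph{code} $Q_t$ and an \emph{environment} $\eta_t$, which is defined on $\Gamma_{Q_t}$. A thread whose code is a restriction also serves as the name of the \emph{channel} it creates. A thread whose code is an input or output with subject $u$ is an input or output \emph{on} the channel $\eta_t(u)$. Inputs include replicated inputs unless we say otherwise.

\begin{definition}[threads and steps]\label{def:threads}
The initial thread $\epsilon$ has code $P$ and the empty environment. The other threads are \emph{produced} by \emph{steps}, inductively as follows.
\begin{itemize}
\item If $Q_t=Q_1\PAR Q_2$, the step $\langle t\rangle$ produces $t{\cdot}1$ and $t{\cdot}2$, with codes $Q_1$ and $Q_2$ and environment $\eta_t$.
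\item If $Q_t=(\nu u)Q'$, the step $\langle t\rangle$ produces $t{\cdot}1$, with code $Q'$ and environment $\eta_t[u\mapsto t]$.
\item If $Q_t$ is a conditional, the step $\langle t\rangle$ produces $t{\cdot}1$, whose code is the branch selected by $\eta_t$ and whose environment is $\eta_t$.
\item If $Q_t=\letnd{y}Q'$ and $d\in\Dat$, the step $\langle t,d\rangle$ produces $t{\cdot}d$, with code $Q'$ and environment $\eta_t[y\mapsto d]$.
\item Let $i$ be an input with parameters $\seq y;\seq z$ and continuation $Q'$. Let $o$ be an output on the same channel with arguments $\seq v;\seq w$ and continuation $Q''$. The \emph{communication} $\langle i,o\rangle$ produces two threads: $\rcv(i,o)$, with code $Q'$ and environment $\eta_i[\seq y\mapsto\eta_o\seq v,\ \seq z\mapsto\eta_o\seq w]$, and $\snd(i,o)$, with code $Q''$ and environment $\eta_o$.
\end{itemize}
A step \emph{uses} the threads $t$, or $i$ and $o$, that it mentions. It \emph{consumes} each of them that is not a replicated input.
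\end{definition}

By induction on $t$, if a channel variable $x$ has $\eta_t(x)=a$, then $a{\cdot}1$ is a subterm of $t$, and $a$ is annotated with the type of $x$. So the arities in a communication agree.

A \emph{run} is a finite or infinite sequence of distinct steps, each of which uses only $\epsilon$ and threads produced earlier. The \emph{threads of} a run are $\epsilon$ and all the threads it produces, whether or not they are consumed later. A run is \emph{proper} if it consumes no thread twice. Proper runs are the ordinary executions of $P$ (Lemma~\ref{lem:runs}), and arbitrary runs are its executions under replay.

\begin{definition}[replay termination]
The \emph{parent} of $t{\cdot}d$ is $t$, and the parent of $\snd(i,o)$ is $o$. The parent of $\rcv(i,o)$ is $o$ if $i$ is replicated, and $i$ otherwise. This makes the set of all threads, labelled by their codes, into the \emph{thread tree} $\Tree(P)$. The process $P$ is \emph{replay-terminating} if $\Tree(P)$ has no infinite branch.
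\end{definition}

The choice of parents follows~\cite{Shoshi}: the body of a server continues the work of its caller.

\begin{example}
In $P_{\mathrm{use}}$, each output on $a$ has as a child an input on $b$. That input communicates with the original output on $b$, and so has as a child another output on $a$. This gives an infinite branch. In contrast, $x!(0)\PAR x?(y).x!(y+1)$ is replay-terminating. Its input has infinitely many children, but every branch is finite.\qed
\end{example}

\subsection{Relation to Ordinary Termination}

\begin{definition}
The process $P$ is \emph{coherent} if each of its threads is a thread of some proper run. A \emph{conflict} consists of an output and two inputs on one channel, or of a non-replicated input and two outputs on one channel. The process $P$ is \emph{conflict-free} if it contains no internal choice and no proper run has a conflict among its threads.
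\end{definition}

Conflict-freedom refers only to ordinary executions. In the absence of internal choice, it holds if each channel has at most one input over its lifetime, and at most one output unless that input is replicated. These are the patterns of use behind linear types~\cite{KPT} and uniform receptiveness~\cite{Receptive}, but we require no typing beyond simple types.

\begin{theorem}\label{thm:ordinary}
Every replay-terminating process is terminating. The converse holds for coherent processes, and every conflict-free process is coherent.
\end{theorem}

\begin{theorem}\label{thm:subsume}
Let $\Dat=\mathbb{Z}$. Suppose that the basic or refined translation of \cite[Sections 3 and 4]{Shoshi} maps $P$ to a terminating program, for some choice of regions and refinement types. Then $P$ is replay-terminating.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:threads}. The converse of Theorem~\ref{thm:subsume} fails, since $P_{\mathrm{alias}}$ is conflict-free and terminating, and hence replay-terminating.

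\section{Exact Transformation}\label{sec:trans}

We now define a program $S_P$ whose tick tree is $\Tree(P)$. Table~\ref{tab:corr} shows the correspondence.

\begin{table}[tb]
\centering
\caption{Representation of processes in the sequential program}\label{tab:corr}
\begin{tabular}{|l|l|}
\hline
process & sequential program\\
\hline\hline
channel & procedure that searches for the uses of the channel\\
restriction & recursive definition of that procedure\\
non-replicated input & search for an output, then run the continuation\\
output & search for an input, then continue or call its body\\
parallel composition & non-deterministic choice\\
\hline
\end{tabular}
\end{table}

For $\kappa=\ch(\iota^m;\kappa_1,\dots,\kappa_n)$, let $\kappa\Rightarrow\tau$ be the type of curried functions that take a message and return a $\tau$. We define it together with the type $\sem\kappa$ that represents channels, by induction on $\kappa$:
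\begin{align*}
\kappa\Rightarrow\tau &= \underbrace{\iota\to\dots\to\iota}_{m}\to\sem{\kappa_1}\to\dots\to\sem{\kappa_n}\to\tau\\
\mathit{In}_\kappa &= (\kappa\Rightarrow\unit)\to(\kappa\Rightarrow\sem{\kappa_1})\to\dots\to(\kappa\Rightarrow\sem{\kappa_n})\to\unit\\
\sem\kappa &= (\kappa\Rightarrow\unit)\to\mathit{In}_\kappa\to\unit
\end{align*}
A channel is thus applied to two handlers $h$ and $k$, and non-deterministically finds one of its uses. If it finds an output, it passes the message to $h$. If it finds an input, it passes functions $f,g_1,\dots,g_n$ to $k$. Given a message, $f$ runs the body of the input if the input is replicated, and $g_j$ searches the body for the uses of its $j$-th channel parameter.

The program $S_P$ has three families of functions, defined in Figure~\ref{fig:trans}. The function $R_Q$ runs $Q$. For each channel variable $x$ in $\Gamma_Q$, the function $F_{Q,x}$ finds the uses of $x$ that stem from $Q$. For each restriction $Q$, the function $N_Q$ represents the channel it creates. The main expression is $R_P$.

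\begin{figure}[tb]
\begin{gather*}
R_Q\,\Gamma=\tick_Q;B_Q\qquad\qquad F_{Q,x}\,\Gamma\,h\,k=C_{Q,x}\\
N_Q\,\Gamma\,h\,k=F_{Q',u}\,\Gamma\,(N_Q\,\Gamma)\,h\,k\quad\text{for }Q=(\nu u)Q'
\end{gather*}
\[
\renewcommand\arraystretch{1.25}
\begin{array}{l@{\qquad}l}
Q & B=B_Q\text{ and }C=C_{Q,x}\\
\hline
\zero & B=\skp\qquad C=\skp\\
\hline
Q_1\PAR Q_2 & B=R_{Q_1}\Gamma\oplus R_{Q_2}\Gamma\\
 & C=F_{Q_1,x}\,\Gamma\,h\,k\oplus F_{Q_2,x}\,\Gamma\,h\,k\\
\hline
\ifte{v}{Q_1}{Q_2} & B=\ifte{v}{R_{Q_1}\Gamma}{R_{Q_2}\Gamma}\\
 & C=\ifte{v}{F_{Q_1,x}\,\Gamma\,h\,k}{F_{Q_2,x}\,\Gamma\,h\,k}\\
\hline
\letnd{y}Q' & B=\letnd{y}R_{Q'}\,\Gamma\,y\\
 & C=\letnd{y}F_{Q',x}\,\Gamma\,y\,h\,k\\
\hline
(\nu u)Q' & B=R_{Q'}\,\Gamma\,(N_Q\,\Gamma)\\
 & C=F_{Q',x}\,\Gamma\,(N_Q\,\Gamma)\,h\,k\\
\hline
u!(\seq v;\seq w).Q' & B=u\ \nil\ (\lambda f\seq g.\,R_{Q'}\Gamma\oplus f\,\seq v\,\seq w)\\
 & C=[u{=}x](h\,\seq v\,\seq w)\oplus{}\\
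 & \quad u\ \nil\ \bigl(\lambda f\seq g.\,F_{Q',x}\,\Gamma\,h\,k\oplus\bigoplus_{j}[w_j{=}x](g_j\,\seq v\,\seq w\,h\,k)\bigr)\\
\hline
u?(\seq y;\seq z).Q' & B=u\ (R_{Q'}\Gamma)\ \nil\\
 & C=[u{=}x]\bigl(k\ \nil\ (F_{Q',z_1}\Gamma)\cdots(F_{Q',z_n}\Gamma)\bigr)\oplus{}\\
 & \quad u\ (\lambda\seq y\seq z.\,F_{Q',x}\,\Gamma\,\seq y\,\seq z\,h\,k)\ \nil\\
\hline
{*u}?(\seq y;\seq z).Q' & B=\skp\\
 & C=[u{=}x]\bigl(k\ (R_{Q'}\Gamma)\ (F_{Q',z_1}\Gamma)\cdots(F_{Q',z_n}\Gamma)\bigr)\oplus{}\\
 & \quad u\ (\lambda\seq y\seq z.\,F_{Q',x}\,\Gamma\,\seq y\,\seq z\,h\,k)\ \nil
\end{array}
\]
\caption{The program $S_P$, where $\Gamma$ abbreviates $\Gamma_Q$. The notation $[u{=}x]E$ stands for $E$ if $u$ and $x$ are the same variable, and for $\skp$ otherwise. It is resolved at translation time.}\label{fig:trans}
\end{figure}

The central rule is the one for $C$ at an output. If the variable $x$ being followed is the subject, the output may report itself. The search may also look for an input on $u$. It then follows $x$ into the continuation of the output or, if $x$ is the $j$-th channel sent, into the body of that input by calling $g_j$. Dually, the search passes an input prefix only after it has found a message for it.

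If each channel variable of type $\kappa$ is given the type $\sem\kappa$, then $R_Q\,\Gamma$ has type $\unit$, the term $F_{Q,x}\,\Gamma$ has the type of $x$, and $N_Q\,\Gamma$ has the type of the restricted variable. So $S_P$ is simply typed. Written without type annotations, it has size polynomial in that of $P$.

\begin{example}\label{ex:mob}
In $P_{\mathrm{mob}}$, let $Q_c$ be the restriction of $c$ and $Q_z$ the replicated input. The two channels are represented by $\code e=N_{P_{\mathrm{mob}}}$ and $\code c=N_{Q_c}\code e$. Running $c!(5)$ leads to $\code c\ \nil\ K$, where $K\,f$ may call $f\,5$. The search for $c$ may choose the component $e!(c)$, which calls $\code e$. The search for $e$ may in turn choose the input $e?(z)$, which supplies $g_1=F_{Q_z,z}\code e\code c$. The call $g_1\code c\ \nil\ K$ then reports the server, and the program reaches $R_{Q_{\mathrm{down}}}\code e\code c\code c\,5$.

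The search may also try to pass the prefix of $Q_z$, which calls $\code c$ again. So a search can run forever, but it executes no tick while doing so.\qed
\end{example}

\begin{theorem}[exactness]\label{thm:exact}
For every closed simply typed process $P$, the tick tree of $S_P$ is isomorphic to $\Tree(P)$ as a labelled tree. In particular, $P$ is replay-terminating if and only if no reduction sequence of $S_P$ executes infinitely many ticks.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Its idea is that the pairs $(t,x)$ with $\eta_t(x)=a$ form a tree rooted at the binder of $a$, and that the search for $a$ walks down this tree. To cross an edge that comes from a communication, it has to find the other party by a nested search. That party is a proper subterm of the thread being looked for. An induction on threads therefore shows that each use is found, and is found in exactly one way.

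With integers, the infinite searches can be cut off by a counter that is reset to an arbitrary value at each tick. This is the usual device for reducing fair termination to termination~\cite{AptOlderog}.

\begin{corollary}\label{cor:fuel}
Let $\Dat=\mathbb{Z}$. From $P$ one can compute in polynomial time a program $S_P^\flat$ without ticks that is terminating if and only if $P$ is replay-terminating. If $P$ is coherent, and in particular if it is conflict-free, then $S_P^\flat$ is terminating if and only if $P$ is terminating.
\end{corollary}

\begin{remark}
Over $\mathbb{Z}$, some exact reduction exists for a trivial reason: a program can interpret a process encoded as a number. The content of Theorem~\ref{thm:exact} is that $S_P$ encodes nothing in its data. It computes only the simple expressions of $P$, so the theorem also holds for finite $\Dat$.\qed
\end{remark}

\section{Decidability for Finite Data}\label{sec:dec}

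We use Ong's theorem~\cite{Ong}: it is decidable whether the tree generated by a higher-order recursion scheme satisfies a sentence of monadic second-order logic (MSO). For schemes of order $n$ and formulas of the modal $\mu$-calculus, the problem is in $n$-EXPTIME. The \emph{depth} of a channel type is the nesting depth of $\ch$ in it.

\begin{theorem}\label{thm:dec}
The following are decidable for closed simply typed processes $P$ with finite data:
\begin{enumerate}
\item whether $\Tree(P)$ satisfies a given MSO sentence about its labels and its ancestor order;
\item whether $P$ is replay-terminating, which is in $(3\delta+2)$-EXPTIME if channel types have depth at most a fixed $\delta$;
\item whether $P$ is conflict-free;
\item whether $P$ is terminating, provided that $P$ is coherent, and in particular if it is conflict-free.
\end{enumerate}
\end{theorem}

\begin{proof}
We turn $S_P$ into a recursion scheme. Represent $d\in\Dat$ by the function of $|\Dat|$ arguments of type $\unit$ that returns its $d$-th argument. Operations and conditionals are then definable by case analysis. Read $\skp$, $\tick_Q$, $\oplus$ and $\mathbf{let}$ as terminals of arities $0$, $1$, $2$ and $|\Dat|$, and start each function body of $S_P$ with a further unary terminal. The branches of the generated tree are the maximal reduction sequences of $S_P$. By Theorem~\ref{thm:exact}, its ancestor order restricted to the tick nodes is $\Tree(P)$.

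For (1), relativize the sentence to the tick nodes and apply Ong's theorem.

For (2), the absence of a branch with infinitely many ticks is a property of the modal $\mu$-calculus. Data have order $1$. If the components of a message of type $\kappa$ have order at most $r$, then $\sem\kappa$ has order at most $r+3$. So the scheme has order at most $3\delta+2$, and for fixed $\delta$ it has polynomial size, types included.

For (3), first check that $P$ has no internal choice. By Lemma~\ref{lem:conflict}, it is then conflict-free if and only if the set of all its threads contains no conflict. The children of an output that are labelled by its own continuation correspond to the inputs on its channel. The children of a non-replicated input correspond to the outputs on its channel. So there is a conflict exactly when some output or non-replicated input has two children labelled by its continuation. This is decidable by (1).

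Item (4) follows from (2) and Theorem~\ref{thm:ordinary}.\qed
\end{proof}

Item (1) answers other questions about the ordinary executions of a conflict-free process as well. A subprocess can become active exactly when it labels a node of $\Tree(P)$. An output or non-replicated input is blocked in every execution exactly when it is a leaf.

The next theorem, proved in Appendix~\ref{app:lower}, shows that there is little room to improve item (4) by allowing more uses of a channel.

\begin{theorem}\label{thm:lower}
Consider simply typed processes with finite data and no internal choice.
\begin{enumerate}
\item Termination of conflict-free processes is not elementary recursive. Hence neither is replay termination.
\item Termination is undecidable, even for processes in whose proper runs each channel has either at most one input, which is replicated, or at most one output and at most two inputs, which are not replicated.
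\end{enumerate}
\end{theorem}

With ``one input'' in place of ``two inputs'', the processes in (2) would be conflict-free. Note also that termination of sequential programs with finite data is decidable, by the encoding above. So no computable translation that keeps the data finite can be exact for ordinary termination of all simply typed processes.

\section{Related Work}\label{sec:related}

Shoshi et al.~\cite{Shoshi} introduced the reduction that we build on, and suggested a higher-order target language, with region polymorphism, as a remedy for examples like $P_{\mathrm{alias}}$. Our parent relation and the use of K\"onig's lemma in Theorem~\ref{thm:ordinary} come from their soundness proof. Type systems for termination~\cite{DengSangiorgi,SangiorgiTerm,YBH} likewise give sufficient conditions. Those extensions of Deng and Sangiorgi's system~\cite{DengSangiorgi} that count consumed messages accept processes like $P_{\mathrm{use}}$, so replay termination does not subsume them.

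The main known class with name mobility and decidable termination is Meyer's class of depth-bounded processes~\cite{Meyer}. Membership in it is undecidable, and D'Osualdo and Ong~\cite{DOsualdoOng} give a type system for a subclass. Conflict-free processes are incomparable with depth-bounded ones. They cannot use locks, but they can build chains of unbounded length, as ${*m}?(x).(\nu s)({*s}?().x!()\PAR m!(s))\PAR m!(a)$ does. Majumdar et al.~\cite{MTZ} decide termination for higher-order asynchronous programs, whose tasks run atomically over a finite shared state and pass no names. Kobayashi~\cite{Kobayashi25} shows that reachability for finitary PCF is undecidable with name equality or references, and recovers decidability for a fragment with references by linear typing. Our undecidability proof adapts his idea of storing a table of fresh names in a chain of closures.

Forgetting consumption is a familiar abstraction. It underlies the Horn clause analysis of security protocols~\cite{Blanchet}, and Palamidessi et al.~\cite{PSVV} study it as the persistent $\pi$-calculus, in which, without types, they encode Minsky machines. Naming threads by their history goes back to net unfoldings~\cite{NPW} and, for the $\pi$-calculus, to Venet~\cite{Venet}. We are not aware of an earlier proof that simple types make this abstraction decidable, or that it can be computed exactly by a pure simply typed program.

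Recomputing information instead of storing it is used in sequentializations of shared-memory programs~\cite{LMP,GargMadhusudan}. Of these, the result of Garg and Madhusudan is closest in spirit, since it is exact for a thread-modular semantics. Our nested searches resemble the mutually recursive queries of demand control-flow analysis~\cite{Demand}, which approximates flows in functional programs. Earlier translations from the $\pi$-calculus to $\lambda$-calculi include one with a concurrent target~\cite{Amadio} and one for session-typed processes based on linear logic~\cite{ToninhoYoshida}.

\section{Conclusion}\label{sec:concl}

We have shown that the thread tree of every simply typed process is generated by a pure sequential program over the same data. This gives an exact reduction for replay termination. For finite data it gives decision procedures for replay termination in general and for ordinary termination of conflict-free processes.

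Two questions remain open here. One is whether ordinary termination stays decidable when internal choice is added to conflict-free processes. Our results cover the coherent case only, since two searches may resolve the same choice differently. The other is the exact complexity at each type depth. Finally, we have not implemented the translation, and experiments are needed to see how higher-order termination provers~\cite{Kuwahara} cope with its output.

\appendix

\section{Threads and the Operational Semantics}\label{app:threads}

\subsection{Proof of Theorem~\ref{thm:ordinary}}

\begin{lemma}\label{lem:runs}
The process $P$ is terminating if and only if it has no infinite proper run.
\end{lemma}
\begin{proof}
For a finite proper run $\gamma$, let $P_\gamma$ be the parallel composition of $\eta_tQ_t$ over its unconsumed threads $t$, under restrictions for the channels $a$ with $\langle a\rangle$ in $\gamma$. For the empty run this is $P$. Call the steps for parallel composition and restriction \emph{administrative}, and consider a proper extension of $\gamma$ by one step. If the step is administrative, $P_\gamma$ is unchanged up to $\equiv$; note that a channel $a$ occurs in no environment before the step $\langle a\rangle$. Otherwise $P_\gamma$ makes one reduction.

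An administrative step decreases the total size of the codes of the unconsumed threads, so only finitely many can occur in a row. Hence an infinite proper run gives an infinite reduction sequence. Conversely, once no administrative step is possible, each component of $P_\gamma$ is $\zero$, an input, an output, a conditional or an internal choice. Each reduction of $P_\gamma$ is then, up to $\equiv$, given by a step on one or two components. So an infinite reduction sequence gives an infinite proper run.\qed
\end{proof}

Each thread other than $\epsilon$ is produced by exactly one step. Let $\past(t)$ be the finite set of steps that produce subterms of $t$, including $t$ itself. Every run that produces $t$ contains $\past(t)$. A finite union of such sets, listed by increasing size of the threads produced, is a run.

\begin{lemma}\label{lem:conflict}
Suppose that $P$ has no internal choice. Then $P$ is conflict-free if and only if the set of all its threads contains no conflict. In that case every run is proper.
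\end{lemma}
\begin{proof}
Without internal choice, two distinct steps that consume the same thread are communications, and the three threads they use form a conflict. So if there is no conflict among all threads, then $P$ is conflict-free and every run is proper.

Suppose there is a conflict. The pasts of its three threads give a finite run that has a conflict among its threads. Take a shortest such run. If two of its steps consumed the same thread, the prefix before the later one would already have a conflict. So the run is proper, and $P$ is not conflict-free.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ordinary}]
Suppose $P$ is not terminating, and take an infinite proper run by Lemma~\ref{lem:runs}. Its threads form an infinite subtree of $\Tree(P)$. The step that produces a thread consumes its parent, and a step produces at most two threads. So each node has at most two children in this subtree, and K\"onig's lemma gives an infinite branch.

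Now let $P$ be coherent and let $t_0,t_1,\dots$ be an infinite branch. The sets $\past(t_n)$ strictly increase. Each is contained in a proper run, so no two steps in their union consume the same thread. List the sets $\past(t_{n+1})\setminus\past(t_n)$ one after another, each by increasing size. This is an infinite proper run, so $P$ is not terminating.

Finally, if $P$ is conflict-free, then each $\past(t)$ gives a proper run by Lemma~\ref{lem:conflict}. So $P$ is coherent.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:subsume}}

We recall the refined translation of~\cite{Shoshi}; the basic one is the case where all formulas in types are $\mathbf{true}$. A channel type has the form $\ch_\rho(\seq y;\phi;\seq\kappa)$, with a region $\rho$ and a formula $\phi$. A typing derivation gives each occurrence $Q$ a set of formulas $\Phi_Q$ and an assignment $\Delta_Q$ of types to channel variables. A conditional adds its test, or the negation, to $\Phi$. An input whose subject has the above type adds $\phi$ to $\Phi$ and $\seq z:\seq\kappa$ to $\Delta$. An output of $\seq v;\seq w$ requires $\Phi\vDash[\seq v/\seq y]\phi$ and $\seq w:[\seq v/\seq y]\seq\kappa$.

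The translation gives each $Q$ an expression $E_Q$. It maps $\zero$ and replicated inputs to $\skp$, maps parallel composition to $\oplus$, erases restrictions, and keeps conditionals and internal choices. An output with continuation $Q'$ becomes $f_\rho(\seq v)\oplus E_{Q'}$, and a non-replicated input becomes $\letnd{\seq y}\mathbf{Assume}(\phi);E_{Q'}$. Each replicated input with continuation $Q'$ contributes one of the alternative definitions of $f_\rho(\seq y)$. Its body guesses the integer variables bound above the input, assumes some formulas of $\Phi_{Q'}$, and continues as $E_{Q'}$.

Give a channel $a$ with code $(\nu u{:}\kappa)Q'$ the closed type $\eta_a\kappa$. We claim that, for every thread $t$,
\begin{itemize}
\item $\eta_t$ satisfies $\Phi_{Q_t}$, and
\item for each channel variable $x$, the channel $\eta_t(x)$ has type $\eta_t(\Delta_{Q_t}(x))$.
\end{itemize}
The proof is by induction on $t$, and only the case $\rcv(i,o)$ is not immediate. By the induction hypothesis, the instantiated types of the two subjects are both the type $\ch_\rho(\seq y;\phi;\seq\kappa)$ of the common channel. By the rule for outputs and the hypothesis for $o$, the integers $\seq d$ that are sent satisfy $\phi$, and the channels that are sent have types $[\seq d/\seq y]\seq\kappa$. Together with the hypothesis for $i$, this is the claim for $\rcv(i,o)$.

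It follows that if $t'$ is a child of $t$, then $\eta_tE_{Q_t}$ reduces to $\eta_{t'}E_{Q_{t'}}$, in at least one step unless $Q_t$ is a restriction. Indeed, guess all integers according to $\eta_{t'}$; by the claim, every $\mathbf{Assume}$ succeeds. If $t'=\rcv(i,t)$ with $i$ replicated, then $i$ and $t$ have the same region, so the call can use the definition contributed by $Q_i$. A branch has only finitely many restrictions in a row. Hence an infinite branch of $\Tree(P)$ gives an infinite reduction sequence of the translated program.\qed

\section{Proof of Exactness}\label{app:exact}

\subsection{Encoding Threads}

By induction on threads, define a substitution $\theta_t$ on $\Gamma_{Q_t}$, an argument list $A_t=\theta_t\Gamma_{Q_t}$, and, for each channel $a$, a closed term $\code a$:
\[ \theta_t(y)=\eta_t(y)\ \text{for data},\qquad \theta_t(x)=\code{\eta_t(x)}\ \text{for channels},\qquad \code a=N_{Q_a}A_a. \]
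This is well founded because $\eta_t(x)$ is a proper subterm of $t$. With $h$ and $k$ as free variables, put
\[ R[t]=R_{Q_t}A_t,\qquad F[t,x]=F_{Q_t,x}\,A_t\,h\,k. \]
For an output $o$ with arguments $\seq v;\seq w$, let $\msg(o)$ be the list $\theta_o(\seq v\,\seq w)$. For an input $i$ with channel parameters $z_1,\dots,z_n$ and continuation $Q'$, let $\rec(i)$ be the list $f_i\,g_{i,1}\cdots g_{i,n}$. Here $g_{i,j}=F_{Q',z_j}A_i$, and $f_i$ is $R_{Q'}A_i$ if $i$ is replicated and $\nil$ otherwise. By Definition~\ref{def:threads},
\begin{equation}\label{eq:args}
A_{\snd(i,o)}=A_o,\qquad A_{\rcv(i,o)}=A_i\,\msg(o),\qquad A_{a\cdot1}=A_a\,\code a
\end{equation}
for all communications $\langle i,o\rangle$ and channels $a$.

A \emph{slot} is a pair $\sigma=(t,x)$ of a thread and a channel variable in $\Gamma_{Q_t}$. It \emph{holds} the channel $\eta_t(x)$. Its \emph{successors} are the following slots:
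\begin{itemize}
\item $(t{\cdot}d,x)$, for each thread of the form $t{\cdot}d$;
\item if $t$ is an input, $(\rcv(t,o),x)$ for each output $o$ on the channel of $t$;
\item if $t$ is an output with channel arguments $\seq w$, then for each input $i$ on the channel of $t$: the slot $(\snd(i,t),x)$, and the slots $(\rcv(i,t),z_j)$ such that $w_j$ is the variable $x$, where $\seq z$ are the channel parameters of $i$.
\end{itemize}
In the last two cases we call $o$, respectively $i$, the \emph{partner} of the successor.

For a channel $a$ with code $(\nu u)Q'$, let $\rt(a)=(a{\cdot}1,u)$. Such a slot is not a successor. Every other slot is a successor of exactly one slot, which holds the same channel and whose thread is a proper subterm. Hence the slots that hold $a$ form a tree with root $\rt(a)$. We write $\sigma\preceq\sigma'$ if $\sigma'$ is reached from $\sigma$ by zero or more successor steps.

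For an input or output $t$ with subject $u$, let $\act(t)=(t,u)$, and call such slots \emph{active}. The active slots $\succeq\rt(a)$ thus correspond bijectively to the inputs and outputs on $a$. The \emph{answer} of an active slot is given by
\[ \ans(\act(o))=h\,\msg(o),\qquad\ans(\act(i))=k\,\rec(i). \]

\subsection{Correctness of the Search}

We also reduce expressions that contain the free variables $h$ and $k$. An expression is \emph{visible} if it is a tick or a term with head $h$ or $k$. An \emph{exit} of $E$ is a finite reduction sequence from $E$ whose last expression, and no other, is visible. The expression $\skp$ has no exit, and neither has a call of $\nil$.

\begin{lemma}\label{lem:factor}
Let $a$ be a channel, and let $H$ and $K$ be terms of suitable types, which may have free handler variables. The exits of $\code a\,H\,K$ are exactly the sequences that consist of the unfolding of $N_{Q_a}$, then the instance under $[H/h,K/k]$ of an exit $\pi_0$ of $F[\rt(a)]$, and then an exit of the resulting expression. The decomposition is unique.
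\end{lemma}
\begin{proof}
By~\eqref{eq:args}, the only step from $\code a\,H\,K$ leads to $[H/h,K/k]F[\rt(a)]$. An expression that is not visible has the same top construct, or the same function symbol at its head, as its instance. So the instance is not visible either, and the steps of the two correspond bijectively and commute with the substitution. Follow an exit of the instance until the uninstantiated expression first becomes visible. This happens at the end of the exit at the latest, and it determines $\pi_0$. The converse follows from the same correspondence.\qed
\end{proof}

\begin{lemma}\label{lem:search}
For every slot $\sigma$, there is a bijection $\tg$ from the exits of $F[\sigma]$ to the active slots $\succeq\sigma$, such that each exit $\pi$ ends in $\ans(\tg(\pi))$.
\end{lemma}
\begin{proof}
We first define $\tg(\pi)$ and show that $\pi$ ends in its answer. We use induction on the length of $\pi$, for all $\sigma=(t,x)$ at once. The first step of $\pi$ leads to $\theta_tC_{Q_t,x}$. As $\skp$ has no exit, $Q_t$ is not $\zero$. Figure~\ref{fig:trans} leaves three cases.

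\smallskip\noindent
\emph{Case (a): $t$ is neither an input nor an output.} After at most one more step, $\pi$ reaches $F[\sigma']$ for a successor $\sigma'$ of $\sigma$. Each successor is reached in exactly one way. The rest of $\pi$ is a shorter exit $\pi'$ of $F[\sigma']$, and we put $\tg(\pi)=\tg(\pi')$.

\smallskip\noindent
\emph{Case (b): $t$ is an input or output, and $\pi$ chooses the left summand.} This summand is not $\skp$, so $x$ is the subject and $\sigma$ is active. The summand is $\ans(\sigma)$, so $\pi$ ends there. We put $\tg(\pi)=\sigma$.

\smallskip\noindent
\emph{Case (c): $t$ is an input or output on a channel $b$, and $\pi$ chooses the right summand.} This summand has the form $\code b\,H\,K$. By Lemma~\ref{lem:factor}, $\pi$ continues with an instance of an exit $\pi_0$ of $F[\rt(b)]$. Since $\pi_0$ is shorter than $\pi$, we have $\tg(\pi_0)=\act(t')$ for an input or output $t'$ on $b$, and $\pi_0$ ends in the answer of that slot. If $t$ and $t'$ were both inputs or both outputs, the instance of this answer would be a call of $\nil$, which has no exit. So one is an input and the other an output.

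If $t$ is the input, the instance is $H\,\msg(t')$. By~\eqref{eq:args} it reduces in one step to $F[\rcv(t,t'),x]$. If $t$ is the output, the instance is $K\,\rec(t')$. By~\eqref{eq:args} it reduces in one step to
\[ F[\snd(t',t),x]\oplus\textstyle\bigoplus_j[w_j{=}x]F[\rcv(t',t),z_j]. \]
In both situations $\pi$ goes on to $F[\sigma']$ for a successor $\sigma'$ of $\sigma$ with partner $t'$, and each such successor is reached in exactly one way. The rest of $\pi$ is a shorter exit $\pi'$ of $F[\sigma']$, and we put $\tg(\pi)=\tg(\pi')$.

\smallskip
This completes the definition. It also describes all the exits of $F[\sigma]$. In case (a) they correspond bijectively to the pairs $(\sigma',\pi')$. Case (b) gives one exit if $\sigma$ is active and none otherwise. In case (c), by Lemma~\ref{lem:factor}, they correspond bijectively to the triples $(\sigma',\pi_0,\pi')$ with $\tg(\pi_0)=\act(t')$, where $t'$ is the partner of $\sigma'$.

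It remains to show that for every active slot $\alpha\succeq\sigma$ there is exactly one exit $\pi$ of $F[\sigma]$ with $\tg(\pi)=\alpha$. We use induction on the size of the thread of $\alpha$, and within that on the distance from $\sigma$ to $\alpha$.

If $\alpha=\sigma$, the exit of case (b) is the only one, because the other cases give slots strictly beyond $\sigma$. Otherwise there is a unique successor $\sigma'$ of $\sigma$ with $\sigma'\preceq\alpha$, and $\pi$ must use it. By the inner induction hypothesis there is exactly one exit $\pi'$ of $F[\sigma']$ with $\tg(\pi')=\alpha$. This settles case (a). In case (c), the partner $t'$ is a proper subterm of the thread of $\sigma'$, and hence of the thread of $\alpha$. Moreover $\act(t')$ holds $b$, so $\rt(b)\preceq\act(t')$. By the outer induction hypothesis there is exactly one exit $\pi_0$ of $F[\rt(b)]$ with $\tg(\pi_0)=\act(t')$. So there is exactly one suitable triple.\qed
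\end{proof}

\subsection{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:fuel}}

\begin{proof}[of Theorem~\ref{thm:exact}]
Let $B[t]=\theta_tB_{Q_t}$. The only step from $R[t]$ leads to $\tick_{Q_t};B[t]$. We claim that the exits of $B[t]$ correspond bijectively to the children $t'$ of $t$, and that the exit for $t'$ ends in $\tick_{Q_{t'}};B[t']$.
\begin{itemize}
\item If $Q_t$ is $\zero$ or a replicated input, there are no exits and no children.
\item If $Q_t$ is a parallel composition, restriction, conditional or internal choice, then $B[t]$ leads in at most one step to the terms $R[t{\cdot}d]$, to each in exactly one way.
\item Let $t$ be a non-replicated input on $b$ with continuation $Q'$. Then $B[t]=\code b\,(R_{Q'}A_t)\,\nil$. By Lemmas~\ref{lem:factor} and~\ref{lem:search}, an exit first selects an input or output on $b$, each in exactly one way. An input leads to a call of $\nil$. An output $o$ leads to $R_{Q'}\,A_t\,\msg(o)=R[\rcv(t,o)]$.
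\item Let $t$ be an output on $b$. In the same way, an exit first selects an input $i$ on $b$, and then reaches $R[\snd(i,t)]\oplus f_i\,\msg(t)$. The right summand is $R[\rcv(i,t)]$ if $i$ is replicated, and has no exit otherwise.
\end{itemize}
In each case the threads obtained are precisely the children of $t$. This proves the claim.

The main expression is $R[\epsilon]$, so the tick tree has a single root, which ends in $\tick_P;B[\epsilon]$. Since $B[t]$ is closed, the children of a node that ends in $\tick_{Q_t};B[t]$ are its extensions by the tick step followed by an exit of $B[t]$. The claim therefore gives the isomorphism, level by level. Finally, the infinite branches of the tick tree are the reduction sequences with infinitely many ticks.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:fuel}]
Replace $\unit$ by $\iota\to\unit$ in the types of all terms. For an expression $E$ and a simple expression $v$, define $E^v$ by
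\[ \skp^v=\skp,\qquad M^v=M\,v,\qquad(\tick_\ell;E)^v=\letnd{n'}E^{n'}, \]
with $n'$ fresh, and homomorphically on $\oplus$, conditionals and $\mathbf{let}$. For each definition $f\,\seq x=E$ of $S_P$, including those that come from $\lambda$-abstractions, $S_P^\flat$ has
\[ f\,\seq x\,n=\ifte{n\le0}{\skp}{E^{n-1}}. \]
Its main expression is $\letnd{n}R_P\,n$.

Terms are unchanged, so the transformation commutes with substitution. Thus $S_P^\flat$ follows the reduction sequences of $S_P$, except that at the start and at each tick it guesses a bound on the number of calls before the next tick, and stops if the bound is exceeded. An infinite reduction sequence has infinitely many calls, because every other step removes a construct. So an infinite sequence of $S_P^\flat$ gives a sequence of $S_P$ with infinitely many ticks. Conversely, such a sequence of $S_P$ can be followed forever by guessing large enough bounds. The corollary now follows from Theorems~\ref{thm:exact} and~\ref{thm:ordinary}.\qed
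\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The Non-Elementary Bound}

Consider the pure simply typed $\lambda$-calculus with a base type $\mathsf{b}$. The problem of whether a closed term $M:\mathsf b\to\mathsf b\to\mathsf b$ has the normal form $\lambda xy.x$, rather than $\lambda xy.y$, is not elementary recursive~\cite{Statman,Mairson}.

We use an uncurried form of Milner's call-by-name encoding~\cite{MilnerFun}. A type $T=T_1\to\dots\to T_n\to\mathsf b$ becomes $T^*=\ch(T_1^*,\dots,T_n^*)$. For $M:T$ and channels $\seq z$ of types $T_1^*,\dots,T_n^*$, define
\begin{gather*}
\mathcal E(x;\seq z)=x!(\seq z)\qquad\qquad \mathcal E(\lambda x.M;z\,\seq z)=\mathcal E([z/x]M;\seq z)\\
\mathcal E(M\,M';\seq z)=(\nu u)\bigl({*u}?(\seq w).\mathcal E(M';\seq w)\PAR\mathcal E(M;u\,\seq z)\bigr).
\end{gather*}
For closed $M:\mathsf b\to\mathsf b\to\mathsf b$, let $P_M=(\nu c)(\nu e)({*e}?().e!()\PAR\mathcal E(M;c\,e))$. This process is simply typed and computable in elementary time. Each channel has at most one input, and that input is replicated. So $P_M$ is conflict-free.

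At any moment exactly one output is active, and $P_M$ runs the call-by-name environment machine on $M\,c\,e$. The replicated inputs are the closures, and the output is the head variable with its stack of arguments. By normalization, the machine reaches the head variable of the normal form. If $M$ has the normal form $\lambda xy.x$, then $P_M$ stops with $c!()$. Otherwise it reaches $e!()$ and diverges. This proves (1) for termination, and Theorem~\ref{thm:ordinary} transfers the bound to replay termination.

\subsection{Undecidability}

A \emph{queue machine} has finitely many states and symbols, an initial state $q_0$, an initial word $\omega_0$, and a partial function $\mathit{next}$ from pairs of a state and a symbol to pairs of a state and a word. In state $q$ it removes the first symbol $s$ of the queue. If $\mathit{next}(q,s)=(q',\omega)$, it appends $\omega$ and enters $q'$. It halts if the queue is empty or $\mathit{next}(q,s)$ is undefined. Halting is undecidable, since these machines simulate tag systems~\cite{Minsky}.

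Let $\Dat$ be a finite set that contains the states and symbols. Positions in the queue are named by channels of type $\mathit{Id}=\ch()$. A list of entries has type $\mathit{List}=\ch(\ch(\iota;\mathit{Id},\mathit{Id}))$, and the channel $m$ has type $\ch(\iota;\mathit{List},\mathit{Id},\mathit{Id})$. Define:
\begin{align*}
&\mathit{Cell}(l',s,e,e',l)={*l'}?(r).(\nu c)\bigl(c!()\PAR c?().r!(s;e,e')\PAR c?().l!(r)\bigr)\\
&\mathit{Push}(q,s_1\cdots s_n;l_0,p,e_0)=(\nu l_1e_1\cdots l_ne_n)\\
&\qquad\qquad\textstyle\bigl(\prod_{j=1}^n\mathit{Cell}(l_j,s_j,e_{j-1},e_j,l_{j-1})\PAR m!(q;l_n,p,e_n)\bigr)\\
&\mathit{Loop}={*m}?(q;l,p,e).(\nu r)\bigl(l!(r)\PAR r?(s;p_1,p_2).(p!()\PAR p_1?().\mathit{Step})\bigr)\\
&P=(\nu m)\bigl(\mathit{Loop}\PAR(\nu l)(\nu e)\mathit{Push}(q_0,\omega_0;l,e,e)\bigr)
\end{align*}
Here $\prod$ is parallel composition. The process $\mathit{Step}$ is a case analysis on $q$ and $s$. It continues as $\mathit{Push}(q',\omega;l,p_2,e)$ if $\mathit{next}(q,s)=(q',\omega)$, and as $\zero$ if $\mathit{next}(q,s)$ is undefined.

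Number the messages on $m$ from $0$. We show by induction that when message $j$ is sent, the machine has made $j$ steps and the following hold. Let $s_0\cdots s_{N-1}$ be all the symbols enqueued so far, so that the queue is $s_j\cdots s_{N-1}$.
\begin{itemize}
\item The message is $(q;l,a_j,a_N)$, where $q$ is the current state and $a_0,\dots,a_N$ are distinct channels.
\item The channel $l$ heads a chain of cells that store the entries $(s_k;a_k,a_{k+1})$ for $k<N$.
\item For $k<j$, the channel $a_k$ has had one output and one input, and they have communicated. For $k\ge j$ it has had neither.
\end{itemize}
This holds for $j=0$. In round $j$, the request $l!(r)$ travels down the finite chain. Either it is lost at the end and the process stops, or exactly one cell $k<N$ answers it. Any such $k$ is possible. The process then sends on $a_j$ and waits on $a_k$.

If $k\ne j$, there is no message on $a_k$ and the process stops. If $k=j$, which is possible exactly when the queue is not empty, the handshake succeeds and $\mathit{Step}$ runs with $s=s_j$ and $p_2=a_{j+1}$. It stops if $\mathit{next}(q,s_j)$ is undefined, and otherwise establishes the invariant for $j+1$. Each round is finite. So $P$ has an infinite reduction sequence if and only if the machine does not halt.

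It remains to count the uses of each channel. The channel $m$ and the list channels have at most one input, which is replicated. Each $r$ has at most one output and one input, and each $c$ has at most one output and two inputs. Each $a_k$ has at most one output, in round $k$. It has at most two inputs: one in round $k$, and one in a final round that stops. This proves (2).\qed

\end{document}
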